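# THE DEGREE OF HYPERBOLIC APPROXIMATIONS OF THE HIGH DIMENSIONAL max FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ is a power of two, the recursive extension of the Chen-Harker-Kanzow-Smale function to $n$ variables is the largest eigenvalue of an affine symmetric matrix of order $2^{n-1}$. We study how far this order can be reduced. The cost $\kappa$ of a smoothing of the max function is its uniform error times the Lipschitz constant of its gradient in the maximum norm. We prove that if the smoothing is the largest root of a hyperbolic polynomial of degree $N$, then $\ln N\ge cn/\kappa^2$ for an absolute constant $c>0$. For costs between the orders $\log n$ and $\sqrt n$, we construct hyperbolic polynomials that attain this bound up to a factor $O(\ln\kappa)$. At the least possible degree, $N=n$, the best cost has order exactly $\sqrt n$.

*Key words and phrases.* smoothing methods, max function, recursive approximation, hyperbolic polynomials, lower bounds.

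## 1. Introduction

A standard smooth approximation of the two dimensional max function is the Chen-Harker-Kanzow-Smale (CHKS) function, which we scale as

$$f(x_1,x_2)=\frac{x_1+x_2+\sqrt{(x_1-x_2)^2+4}}{2}=\lambda_{\max}\begin{pmatrix}x_1&1\\1&x_2\end{pmatrix}. \tag{1.1}$$

Birbil, Fang, Frenk and Zhang [3] pointed out that such formulas can be hard to carry over to $n$ variables. They composed $f$ with itself along a binary tree and obtained an error of order $\log n$.

Relation (1.1) suggests a more direct extension. One could take the largest eigenvalue of a larger symmetric matrix that is affine in $x$ or, more generally, the largest root of a hyperbolic polynomial. We call such functions *root functions*. They are always convex. The recursion of [3] is itself a root function, but its matrix has exponential order. This paper asks whether a root function of moderate degree can do equally well.

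We measure a smoothing by its *cost* $\kappa$, the product of its uniform error and the Lipschitz constant of its gradient in the maximum norm. The cost does not depend on the smoothing parameter, and the iteration bound of Nesterov's method [8] for linear min-max problems is proportional to $\sqrt\kappa$. The recursion and the entropy function $\ln\sum_ie^{x_i}$ both have cost $O(\log n)$. Our main result is that every smoothing which is a root function of degree $N$ satisfies

$$\ln N\ \ge\ c\,\frac{n}{\kappa^2}. \tag{1.2}$$

Thus a root function needs degree $\exp(\Omega(n/\log^2n))$ to match the recursion. If its degree is polynomial in $n$, its cost is $\Omega(\sqrt{n/\log n})$. For costs between the orders $\log n$ and $\sqrt n$, we show that (1.2) is sharp up to a factor $O(\ln\kappa)$. The constant $c$ that we obtain is very small, so the results are asymptotic in nature.

The earlier lower bounds on the cost are logarithmic. Epasto et al. [4] obtained the order $\log n$, and Samakhoana and Grimmer [12] proved $\kappa\ge(0.8145-o(1))\ln n$. These bounds cover all convex smoothings, so they do not detect the degree. On the algebraic side, Raghavendra et al. [10] showed by counting that some hyperbolicity cones need exponentially large matrices, even when an exponentially small error is allowed. Inequality (1.2) bounds the degree of the hyperbolic polynomial itself, and it applies to all smoothings of a given cost at once, with no symmetry assumption.

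The form of (1.2) was suggested by the trade-off between witness length and queries in quantum approximate counting, due to Aaronson et al. [1]. In this analogy $\ln N$ is the witness length and $\kappa$ is the number of queries. Our proof does not use their theorem. It applies Parseval's identity to the logarithm of the polynomial.

We begin with basic facts on root functions and on the recursion. The lower bound follows in Section 3, and the matching examples in Section 4.

As for notation, $n\ge2$ is the dimension, $[n]=\{1,\dots,n\}$, $\mathbf 1$ is the vector of ones and $\mathrm i$ is the imaginary unit. Vector inequalities are componentwise. For $S\subseteq[n]$, the vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere.

## 2. Preliminary Results on Root Functions

The *error* of a function $F:\mathbb R^n\to\mathbb R$ is

$$\varepsilon(F):=\sup_x\big(F(x)-\max_ix_i\big)-\inf_x\big(F(x)-\max_ix_i\big).$$

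If $F$ is convex with finite error, its conjugate is finite exactly on the unit simplex. All subgradients then lie in the simplex. Hence $F$ is nondecreasing and $F(x+r\mathbf 1)=F(x)+r$.

**Definition 1.** *A* smoothing *is a convex function $F$ with finite error and Lipschitz gradient. Let $L(F)$ and $L_2(F)$ be the least constants such that, for all $x,y$,*

$$\|\nabla F(x)-\nabla F(y)\|_1\le L(F)\|x-y\|_\infty,\qquad \|\nabla F(x)-\nabla F(y)\|_2\le L_2(F)\|x-y\|_2 .$$

*The* cost *is $\kappa(F):=\varepsilon(F)L(F)$, and the* Euclidean cost *is $\kappa_2(F):=\varepsilon(F)L_2(F)$.*

For a $C^2$ smoothing, $L(F)$ is the supremum of $d^T\nabla^2F(x)d$ over all $x$ and $\|d\|_\infty\le1$.

**Definition 2.** *A function $F$ is a* root function of degree $N$ *if there is a real homogeneous polynomial $P(s,x,t)$ of degree $N$, with $P(1,0,0)=1$, such that for every $x\in\mathbb R^n$ all roots of $s\mapsto P(s,x,1)$ are real and the largest is $F(x)$.*

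The main example is $\lambda_{\max}(A_0+\sum_ix_iA_i)$ with Hermitian matrices of order $N$.

By homogeneity and continuity, $s\mapsto P(s,x,t)$ has only real roots for all real $(x,t)$. In other words, $P$ is hyperbolic in the direction $(1,0,0)$. For $t>0$ the largest root is the usual rescaling $tF(t^{-1}x)$. Let $K$ be the set of points $(s,x,t)$ for which $s$ exceeds the largest root. Then $P>0$ on $K$.

We use two known facts. By Gårding's theorem [5], $K$ is an open convex cone, and for every $a\in K$ and every real vector $b$,

$$P(a+zb)=P(a)\prod_{k=1}^N(1+z\mu_k),\qquad z\in\mathbb C, \tag{2.1}$$

with real numbers $\mu_k=\mu_k(a,b)$. In particular, root functions are convex. The second fact, needed only in Proposition 2, is that the number of nonzero $\mu_k(a,b)$ does not depend on $a\in K$ [11, Proposition 22].

If a root function has finite error, letting $t\downarrow0$ gives $P(\max_ix_i,x,0)=0$. Thus $P(s,x,0)$ vanishes on an open part of each hyperplane $s=x_i$. It follows that

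$$\prod_{i=1}^n(s-x_i)\ \text{ divides }\ P(s,x,0),\qquad\text{and so } N\ge n. \tag{2.2}$$

Replacing $F$ by $tF(t^{-1}\cdot)+r$, with $t>0$, preserves the degree and both costs. We call $F$ *normalized* if

$$\max_ix_i\le F(x)\le\max_ix_i+\tfrac14\qquad\text{for all }x. \tag{2.3}$$

Every smoothing can be normalized with error exactly $1/4$, and then $L=4\kappa$ and $L_2=4\kappa_2$. A second difference along the first unit vector $e_1$ shows that a normalized smoothing satisfies

$$L(F)\ge L_2(F)\ge F(e_1)+F(-e_1)-2F(0)\ge\tfrac12 . \tag{2.4}$$

The next two lemmas place the recursion in this setting. The tensor construction in the first one resembles that used for the $k$-ellipse in [9].

**Lemma 1.** *If $F_1,F_2$ are root functions of degrees $N_1,N_2$, then $f(F_1,F_2)$ is a root function of degree $2N_1N_2$. If $F_1,F_2$ are largest eigenvalues of affine symmetric matrices of these orders, then $f(F_1,F_2)$ is the largest eigenvalue of one of order $2N_1N_2$.*

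*Proof.* Let $\alpha_k(x,t)$ and $\beta_l(x,t)$ be the roots of the two polynomials, and consider

$$\prod_{k,l}\big((s-\alpha_k)(s-\beta_l)-t^2\big).$$

This product is symmetric in each family of roots. The $j$th elementary symmetric function of either family is a form of degree $j$ in $(x,t)$. So the product is a form of degree $2N_1N_2$ in $(s,x,t)$, and it is monic in $s$.

For $t=1$ each factor has two real roots, the larger being $f(\alpha_k,\beta_l)$. Since $f$ is increasing, the largest root of the product is $f(F_1,F_2)$. If the $\alpha_k$ and $\beta_l$ are the eigenvalues of $A(x)$ and $B(x)$, the product is the characteristic polynomial of

$$\begin{pmatrix}A(x)\otimes I&I\\ I&I\otimes B(x)\end{pmatrix}.\qquad\square$$

**Lemma 2.** *Split the variables into $m$ groups. For each group take a $C^2$ smoothing with $L\le a$ that exceeds the maximum of the group by an amount in $[0,\eta]$. Combine these functions by $f$ along a binary tree with $m$ leaves and depth $\lceil\log_2m\rceil$. The result $F$ is a smoothing with*

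$$\varepsilon(F)\le\eta+\lceil\log_2m\rceil,\qquad L(F)\le a+1 .$$

*Proof.* Convexity and the error bound follow as in [3], because $f$ is increasing and convex and $0\le f-\max\le1$.

Let primes denote derivatives in a direction $d$ with $\|d\|_\infty\le1$. We claim that the function $G$ at each node satisfies $G''\le a+1-(G')^2$. At a leaf this holds because $|G'|\le1$.

At a node $G=f(G_1,G_2)$, put $q=\partial_1f$ and $r=\sqrt{(G_1-G_2)^2+4}\ge2$. Then $\partial_1^2f=2r^{-3}\le r^{-2}=q(1-q)$. By induction,

$$G''\le qG_1''+(1-q)G_2''+q(1-q)(G_1'-G_2')^2\le a+1-\big(qG_1'+(1-q)G_2'\big)^2 .$$

The last bracket equals $G'$, which proves the claim. $\square$

Take groups of one variable, with $n$ a power of two. The lemmas show that the recursion of [3] has cost at most $\log_2n$ and is the largest eigenvalue of a matrix of order $2^{n-1}$.

## 3. A Lower Bound on the Degree

The proof compares two statements about a set $U$ of variables. If the degree is small, then for a suitable $U$ most variables in $U$ can be set to zero with little change in value. If the gradient has a small Lipschitz constant, this fails for every $U$.

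Let $F$ be a normalized root function of degree $N$. For now we do not assume that it is differentiable. Since $F(0)<1$, the point $(1,0,1)$ lies in $K$. Put $h(y):=P(1,y,1)/P(1,0,1)$. By (2.1), for real $y$,

$$h(zy)=\prod_{k=1}^N\big(1-z\lambda_k(y)\big) \tag{3.1}$$

with real numbers $\lambda_k(y)$.

The polynomial $h$ vanishes where $F=1$. It is positive on the convex set $\{F<1\}$, which contains all nonpositive vectors. Hence, for $y\ge0$, all $\lambda_k(y)$ are nonnegative, and

$$F(y)=1\ \Longrightarrow\ \lambda_k(y)=1\text{ for some }k, \tag{3.2}$$

$$z>0,\ F(zy)<1\ \Longrightarrow\ \lambda_k(y)<1/z\text{ for all }k. \tag{3.3}$$

For a function $G$ of $n$ variables and $T\subseteq[n]$, introduce the inclusion-exclusion term

$$\Delta_TG(y):=\sum_{S\subseteq T}(-1)^{|T\setminus S|}G(y_S),\qquad\text{so that}\qquad G(y_U)=\sum_{T\subseteq U}\Delta_TG(y).$$

Fix $0<\delta\le1$, and put

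$$\omega:=\mathrm ie^{-\mathrm i\delta},\qquad \Omega:=\{v\in\mathbb C:\operatorname{Re}(\omega v)<\tfrac12\sin\delta\}.$$

On the line $e^{\mathrm i\delta}\mathbb R$ we have $\operatorname{Re}(\omega v)=0$, so this line lies in the half-plane $\Omega$.

**Lemma 3.** *The polynomial $h$ has a holomorphic logarithm $g$ on $\Omega^n$ with $g(0)=0$. There are numbers $w_T\ge0$, for $T\subseteq[n]$, with $\sum_Tw_T^2\le2\pi^2N^2$, such that*

$$|\Delta_Tg(zy)|\le w_T\Big(\frac{|z|}{\sin\delta}\Big)^{|T|}\qquad\text{for all } y\in[0,1]^n,\ z\in e^{\mathrm i\delta}\mathbb R .$$

*Proof.* For $v\in\Omega^n$ write $\omega\cdot(1,v,1)=a+\mathrm ib$ with $a,b$ real. Since $\operatorname{Re}\omega=\sin\delta$, we have $a=\sin\delta\cdot(1,y',1)$, where every $y'_j<1/2$. By (2.3), $F(y')<1$, so $a\in K$. Relation (2.1) gives

$$\omega^NP(1,v,1)=P(a)\prod_k(1+\mathrm i\mu_k)\ne0 .$$

As $\Omega^n$ is convex, the logarithm $g$ exists. The sum $\sum_k\arctan\mu_k$ is a continuous argument of the left side, and it takes values in an interval of length $\pi N$. Therefore $|\operatorname{Im}g|\le\pi N$.

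The map $\xi(v)=\omega v/(\sin\delta-\omega v)$ takes $\Omega$ conformally onto the unit disc and fixes $0$. In the coordinates $\xi_j=\xi(v_j)$, expand $g=\sum_{\alpha\neq0}c_\alpha\xi^\alpha$ on the unit polydisc.

On each torus $|\xi_1|=\dots=|\xi_n|=r<1$, the mean of $g^2$ is $g(0)^2=0$. So the mean of $|g|^2$ is twice the mean of $(\operatorname{Im}g)^2$. Parseval's identity, with $r\uparrow1$, yields $\sum_\alpha|c_\alpha|^2\le2\pi^2N^2$.

Let $w_T^2$ be the sum of $|c_\alpha|^2$ over the multi-indices with support exactly $T$. The function $\Delta_Tg$ consists of precisely these terms of the series. By the Cauchy-Schwarz inequality,

$$|\Delta_Tg(v)|^2\le w_T^2\prod_{j\in T}\frac{|\xi_j|^2}{1-|\xi_j|^2}.$$

When $\operatorname{Re}(\omega v_j)=0$, the $j$th factor equals $|v_j|^2/\sin^2\delta$, and the result follows. $\square$

We now transfer this estimate to a function that detects whether some $\lambda_k(y)$ is close to $1$. For $R\ge2$, set

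$$\phi(\zeta):=\exp(-R\zeta^2/\delta^2),\qquad \Phi(y):=\sum_{k:\ \lambda_k(y)>0}\phi\big(\ln\lambda_k(y)\big).$$

**Lemma 4.** *If $y\in[0,1]^n$ and $|T|\le R$, then $|\Delta_T\Phi(y)|\le e^{3R}\,w_T\,(\sin\delta)^{-|T|}$.*

*Proof.* Let $\lambda>0$. In the strip $|\operatorname{Im}\zeta|\le\delta$, the function $\lambda e^\zeta/(\lambda e^\zeta-1)$ has a single pole, at $-\ln\lambda$, with residue $1$. On each boundary line it is the derivative of the principal branch of $\log(1-\lambda e^\zeta)$.

Multiply by $\phi$, apply the residue theorem, and integrate by parts on both lines. The two integrals are complex conjugates and $\phi$ is even, so

$$\phi(\ln\lambda)=\frac1\pi\operatorname{Im}\int_{\mathbb R}\phi'(u+\mathrm i\delta)\log\big(1-\lambda e^{u+\mathrm i\delta}\big)\,du .$$

On the ray $\arg z=\delta$ we have $g(zy)=\sum_k\log(1-z\lambda_k(y))$, because both sides are continuous logarithms of (3.1) that vanish at $z=0$. Hence

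$$\Delta_T\Phi(y)=\frac1\pi\operatorname{Im}\int_{\mathbb R}\phi'(u+\mathrm i\delta)\,\Delta_Tg\big(e^{u+\mathrm i\delta}y\big)\,du .$$

By Lemma 3, it suffices to bound the following quantity, in which we substitute $u=\delta r$:

$$\frac1\pi\int_{\mathbb R}|\phi'(u+\mathrm i\delta)|e^{|T|u}\,du=\frac{2Re^R}{\pi}\int_{\mathbb R}\sqrt{1+r^2}\;e^{-Rr^2+|T|\delta r}\,dr .$$

Here $\sqrt{1+r^2}\le e^{Rr^2/4}$ and $|T|\delta r\le R|r|\le R+Rr^2/4$. The quantity is therefore at most $\sqrt{8R/\pi}\,e^{2R}\le e^{3R}$. $\square$

We can now prove the first of the two statements. It is important that one set $U$ serves for all points $y$.

**Theorem 1.** *Let $F$ be a normalized root function of degree $N$. Let $0<\theta<1$, $0<\delta\le1$ and $c_\theta:=\frac12e^{-28/\theta}$. Suppose that the integer $m$ satisfies*

$$\ln N\le m\le c_\theta\,n\,\delta^2 .$$

*Then there is a set $U\subseteq[n]$ of size $m$ with the following property. For every $y\ge0$ supported in $U$ with $F(y)=1$, some $S\subseteq U$ with $|S|\le\theta m$ satisfies $F(y_S)\ge1-2\delta$.*

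*Proof.* By (2.2), $m\ge1$. Take $R=3m$ and put $\rho:=m/(n\sin^2\delta)$. Since $\sin^2\delta\ge\delta^2/2$, we have $\rho\le e^{-28/\theta}$.

By Lemma 3 and the Cauchy-Schwarz inequality, the average of $w_T$ over the sets of size $j$ is at most $5N\binom nj^{-1/2}$. Choose $U$ uniformly among the sets of size $m$. Using $\binom mj/\binom nj\le(m/n)^j$, we obtain

$$\mathbb E\sum_{T\subseteq U,\ |T|>\theta m}\frac{w_T}{(\sin\delta)^{|T|}}\ \le\ 5N\sum_{j>\theta m}\binom mj^{1/2}\rho^{j/2}\ \le\ 5e^m2^me^{-14m}.$$

Fix a set $U$ for which the sum is at most this bound. Lemma 4 then gives, for all $y\in[0,1]^n$,

$$\sum_{T\subseteq U,\ |T|>\theta m}|\Delta_T\Phi(y)|\le5(2e^{-4})^m<\tfrac12 . \tag{3.4}$$

Let $y\ge0$ be supported in $U$ with $F(y)=1$. Then $y\le\mathbf 1$ by (2.3), and $\Phi(y)\ge1$ by (3.2). Suppose that $F(y_S)<1-2\delta$ for every $S\subseteq U$ with $|S|\le\theta m$. For these sets,

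$$F(e^\delta y_S)\le F(y_S)+e^\delta-1<1 .$$

By (3.3), all $\lambda_k(y_S)$ are less than $e^{-\delta}$. Thus $0\le\Phi(y_S)\le Ne^{-R}\le e^{-2m}$. There are $3^m$ pairs $S\subseteq T\subseteq U$, so

$$\sum_{T\subseteq U,\ |T|\le\theta m}|\Delta_T\Phi(y)|\le(3e^{-2})^m<\tfrac12 . \tag{3.5}$$

Relations (3.4) and (3.5) give $\Phi(y)<1$, a contradiction. $\square$

The second statement holds for every smoothing, whether or not it is a root function.

**Lemma 5.** *Let $F$ be a normalized smoothing, let $U\subseteq[n]$ have size $m\ge1$, and put $\Lambda:=\min\{L(F),\,mL_2(F)\}$. There is a vector $y\in[0,1]^n$ supported in $U$ such that $F(y)=1$ and*

$$F(y_S)\le1-\frac1{32\Lambda}\qquad\text{for all }S\subseteq U\text{ with }|S|\le m/2 .$$

*Proof.* Maximize $\sigma=\sum_iy_i$ over the vectors $y\ge0$ supported in $U$ with $F(y)\le1$. The feasible set is a compact subset of $[0,1]^n$, and it contains $\frac34\mathbf 1_U$. A maximizer therefore satisfies $\sigma\ge3m/4$, and by maximality $F(y)=1$.

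Let $p=\nabla F(y)$. Since $F(0)<1$, the Karush-Kuhn-Tucker conditions hold. They show that $p_i$ has a common value $\mu$ at all indices with $y_i>0$. By convexity,

$$\mu\sigma=\langle p,y\rangle\ge F(y)-F(0)\ge\tfrac34 .$$

If $|S|\le m/2$, then $\sum_{i\in S}y_i\le2\sigma/3$. So $d:=y-y_S$ satisfies $\langle p,d\rangle\ge\mu\sigma/3\ge1/4$. Also $d\ge0$, $\|d\|_\infty\le1$ and $\|d\|_2^2\le m$.

Put $r=1/(4\Lambda)$, which is less than $1$ by (2.4). Monotonicity and the Lipschitz continuity of the gradient give

$$F(y_S)\le F(y-rd)\le1-\frac r4+\frac{\Lambda r^2}2=1-\frac1{32\Lambda}.\qquad\square$$

Comparing the two statements gives the main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that every smoothing $F$ on $\mathbb R^n$ which is a root function of degree $N$ satisfies*

$$\ln N\ge c\,\frac n{\kappa(F)^2}\qquad\text{and}\qquad\ln N\ge c\Big(\frac n{\kappa_2(F)^2}\Big)^{1/3}.$$

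*Proof.* Normalize $F$ with error $1/4$. Put

$$m=\lceil\ln N\rceil,\qquad\Lambda=4\min\{\kappa,\,m\kappa_2\},\qquad\delta=\frac1{128\Lambda}.$$

By (2.4), $\delta\le1$. If $m\le c_{1/2}\,n\delta^2$, then the set $U$ of Theorem 1 contradicts Lemma 5, because $2\delta<1/(32\Lambda)$. Hence

$$m\cdot\min\{\kappa,\,m\kappa_2\}^2>2^{-18}c_{1/2}\,n .$$

Since $N\ge2$, we have $m\le2\ln N$, and both inequalities follow. $\square$

The Moreau envelope of the max function has $\kappa_2\le1/2$ in every dimension. By the second inequality, a root function with bounded Euclidean cost needs degree $\exp(\Omega(n^{1/3}))$.

Theorem 1 also limits how well a root function, differentiable or not, can imitate the entropy function.

**Proposition 1.** *For every $A>0$ there is a constant $c(A)>0$ such that the following holds. If $F$ is a root function of degree $N$ and $|F(x)-\ln\sum_ie^{x_i}|\le A$ on $\mathbb R^n$, then $\ln N\ge c(A)\,n/\ln^2n$.*

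*Proof.* Put $t=1/(4\ln n+8A)$ and $G(x)=t(F(t^{-1}x)+A)$. Then $G$ is a normalized root function of degree $N$. Let $\theta=e^{-2A}/4$.

Given a set $U$ of size $m\ge1$, choose $y=r\mathbf 1_U$ with $G(y)=1$. Then $r\ge3/4$, so $ne^{-r/t}\le n^{-2}e^{-6A}\le\theta$. Also $r+t\ln m\le1$. For $S\subseteq U$ with $|S|\le\theta m$, we get

$$G(y_S)\le r+t\ln(\theta m+\theta)+2At\le1+t\ln(2\theta)+2At=1-t\ln2 .$$

With $\delta=t/4$, no set $U$ has the property in Theorem 1. Hence $\lceil\ln N\rceil>c_\theta\,nt^2/16$, which gives the claim. $\square$

At the least possible degree $N=n$, Theorem 2 gives $\kappa=\Omega(\sqrt{n/\ln n})$. In this case the logarithm can be removed.

**Proposition 2.** *If a smoothing $F$ on $\mathbb R^n$ is a root function of degree $n$, then $\kappa(F)\ge\sqrt n/512$.*

*Proof.* Normalize $F$ with error $1/4$. By (2.2), $P(s,x,0)=\prod_i(s-x_i)$. For $b=(0,e_i,0)$, the polynomial (2.1) has degree one in $z$ when $a=(1,0,0)$, and therefore for all $a\in K$. Thus $P$ is affine in each $x_i$, and we may write

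$$h(y)=1-\sum_ia_iy_i+\sum_{i<j}(a_ia_j-\gamma_{ij})y_iy_j+\text{terms in three or more variables}.$$

By (2.3) and (3.3), $0\le\lambda_k(\mathbf 1)\le4/3$. Comparing coefficients in (3.1) gives

$$\sum_ia_i^2+2\sum_{i<j}\gamma_{ij}=\sum_k\lambda_k(\mathbf 1)^2\le\frac{16n}9 .$$

So $\gamma_{ij}\le4/n$ for some pair $i<j$.

Take the vector $y$ of Lemma 5 for $U=\{i,j\}$, and put $\eta=1/(128\kappa)\le1$. Then $F(y_{\{i\}})\le1-\eta$, so $F(zy_{\{i\}})<1$ for $1\le z<1+\eta$. By (3.3), $a_iy_i\le1/(1+\eta)\le1-\eta/2$. The same holds for $j$. The equation $h(y)=0$ now gives

$$\frac{\eta^2}4\le(1-a_iy_i)(1-a_jy_j)=\gamma_{ij}y_iy_j\le\frac4n,$$

which is the stated bound. $\square$

## 4. Examples

The first two examples show that Proposition 2 has the right order and that (1.2) is nearly sharp. The third shows that real roots are an essential hypothesis.

**Example 1.** *Let $H_n(x)$ be the largest root in $s$ of*

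$$P_n(s,x):=\exp\big(-\tfrac12\partial_s^2\big)\prod_{i=1}^n(s-x_i).$$

This function is symmetric in its arguments, with $H_1(x)=x_1$ and $H_2=f$. The polynomial is classical and is known to have real roots. It is the matching polynomial of a complete graph with vertex weights [6], and it is also a finite free convolution with a Hermite polynomial [7]. What we need in addition is a bound on the Hessian of $H_n$ that does not depend on $n$.

**Proposition 3.** *The function $H_n$ is a real analytic root function of degree $n$, with*

$$0\le H_n(x)-\max_ix_i\le2\sqrt n\qquad\text{and}\qquad L(H_n)\le2 .$$

*In particular, $\kappa(H_n)\le4\sqrt n$.*

*Proof.* In this proof primes denote derivatives in $s$. Fix $i$, and let $Q$ be the corresponding polynomial for the variables other than $x_i$. Commuting the operator with $s-x_i$ gives

$$P_n=(s-x_i)Q-Q'. \tag{4.1}$$

By induction, $Q$ has simple real roots. Put $\sigma_k(s)=\sum(s-r)^{-k}$, where $r$ runs over these roots. The function $P_n/Q=s-x_i-\sigma_1(s)$ increases from $-\infty$ to $+\infty$ on each of the $n$ intervals determined by its poles. So $P_n$ has $n$ simple real roots, and $H_n$ is an analytic root function of degree $n$. The value $s=H_n(x)$ exceeds all roots of $Q$ and satisfies

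$$x_i=s-\sigma_1(s). \tag{4.2}$$

Differentiating (4.2) twice gives

$$p_i:=\partial_iH_n=\frac1{1+\sigma_2}>0,\qquad\partial_i^2H_n=\frac{2\sigma_3}{(1+\sigma_2)^3}\le2\big(p_i(1-p_i)\big)^{3/2}\le p_i, \tag{4.3}$$

where we used $\sigma_3\le\sigma_2^{3/2}$.

By its definition, $H_n(x+r\mathbf 1)=H_n(x)+r$. Together with (4.2) and monotonicity, this shows that $0\le H_n(x)-\max_ix_i\le H_n(0)$. The polynomial $P_n(s,0)$ is the $n$th Hermite polynomial. Its roots are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Hence $H_n(0)\le2\sqrt n$.

Next we show that the mixed derivatives are negative. Fix $j\ne i$, and let $V$ be the polynomial for the variables other than $x_i,x_j$, with $V=1$ if $n=2$. Put $\tau_k(s)=\sum(s-r)^{-k}$, where $r$ runs over the roots of $V$, and set

$$\alpha=s-x_i-\tau_1,\qquad\beta=s-x_j-\tau_1,\qquad B=1+\tau_2=\alpha'=\beta'.$$

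As in (4.1), $Q=\beta V$. Therefore

$$\sigma_1=\tau_1+\frac B\beta,\qquad\sigma_2=-\sigma_1'=\tau_2+\frac{2\tau_3}\beta+\frac{B^2}{\beta^2}.$$

The value $s=H_n(x)$ exceeds the roots of both $Q$ and $V$, so $\beta>0$ there. Relation (4.2) becomes $\alpha=B/\beta>0$, and thus

$$\frac1{p_i}=B+\frac{2\alpha\tau_3}B+\alpha^2 .$$

The right side depends on $x_j$ only through $s$. Its derivative in $s$ is $2\alpha B^{-2}(B^3-3B\tau_4+2\tau_3^2)$, and

$$B^3-3B\tau_4+2\tau_3^2=1+3\tau_2+3(\tau_2^2-\tau_4)+2(\tau_3^2-\tau_6)+(\tau_2^3-3\tau_2\tau_4+2\tau_6).$$

The first two brackets are nonnegative because all $s-r$ are positive. By Newton's identities, the last is six times the third elementary symmetric function of the numbers $(s-r)^{-2}$. So the derivative is positive. Since $s$ increases with $x_j$, we conclude that $\partial_j\partial_iH_n<0$.

Finally, $\sum_ip_i=1$, so each row of the Hessian sums to zero. By (4.3),

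$$\sum_{i,j}|\partial_i\partial_jH_n|=2\sum_i\partial_i^2H_n\le2,$$

and hence $L(H_n)\le2$. $\square$

By Propositions 2 and 3, the best cost at degree $n$ is $\Theta(\sqrt n)$. To reach smaller costs, we use Example 1 at the leaves of the recursion.

**Example 2.** *For an integer $1\le b\le n$, split the variables into $m=\lceil n/b\rceil$ groups of size at most $b$. Apply the function of Example 1 to each group, and combine the results as in Lemma 2.*

By Lemmas 1 and 2 and Proposition 3, this gives a real analytic root function with

$$N\le(2b)^m,\qquad\kappa\le6\sqrt b+3\lceil\log_2m\rceil . \tag{4.4}$$

**Theorem 3.** *Let $N(n,C)$ be the least degree of a root function on $\mathbb R^n$ that is a smoothing of cost at most $C$. If $12\lceil\log_2n\rceil\le C\le12\sqrt n$, then*

$$c\,\frac n{C^2}\ \le\ \ln N(n,C)\ \le\ 1152\,\frac{n\ln C}{C^2},$$

*where $c$ is the constant of Theorem 2.*

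*Proof.* The lower bound is Theorem 2. For the upper bound take $b=\lfloor C^2/144\rfloor$ in (4.4). Then $1\le b\le n$, and the cost is at most $C/2+C/4$. Since $b\ge C^2/288$, we have $m\le2n/b\le576n/C^2$. Also $\ln(2b)\le2\ln C$, and the result follows. $\square$

Table 1 compares the constructions with the lower bound.

| Root function | $\ln N$ | Cost |
|---|---|---|
| Recursion of [3], $n$ a power of two | $(n-1)\ln2$ | at most $\log_2n$ |
| Example 2, $b$ of order $\log^2n$ | $O(n\log\log n/\log^2n)$ | $O(\log n)$ |
| Example 1 | $\ln n$ | $\Theta(\sqrt n)$ |
| Any root function that is a smoothing | at least $cn/\kappa^2$ | $\kappa$ |

Table 1. Degree and cost of root functions that smooth the max function.

**Example 3.** *For $k=\lceil\log_2n\rceil$, let $F(x)$ be the solution $s>\max_ix_i$ of $\sum_i(s-x_i)^{-k}=1$.*

This implicit normalization is familiar from online learning [2]. All the numbers $z_i=s-x_i$ are at least $1$, and the smallest is at most $n^{1/k}\le2$. So $\varepsilon(F)\le1$.

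The gradient of $F$ is the probability vector $p$ with $p_i$ proportional to $z_i^{-k-1}$. Differentiating twice in a direction $d$ with $\|d\|_\infty\le1$ gives

$$F''=(k+1)\sum_i\frac{p_i\,(d_i-\langle p,d\rangle)^2}{z_i}\in[0,\,k+1].$$

Thus $F$ is a smoothing of cost $O(\log n)$, and it is the largest real root of a polynomial of degree only $nk$. Theorem 2 would therefore be false if nonreal roots were allowed in Definition 2.

## 5. Conclusion

The recursion of [3] evaluates the largest eigenvalue of an exponentially large matrix with $O(n)$ operations. We have shown that nearly exponential size is necessary. Any smoothing of cost $O(\log n)$ that is a largest eigenvalue of an affine symmetric matrix, or a largest root of a hyperbolic polynomial, has degree $\exp(\Omega(n/\log^2n))$. The bound concerns descriptions without auxiliary variables. With auxiliary variables, the recursion needs only $O(n)$ matrix inequalities of order two.

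Two questions remain open. The first is whether the factor $\ln C$ in Theorem 3 is needed. The second is whether matrices can attain the upper bound of that theorem, since our examples attain it with general hyperbolic polynomials.
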